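# On the Equivalence of Gaussian Belief Propagation and Jacobi Convergence Under a Local Coupling Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Su and Wu characterized the convergence of synchronous Gaussian belief propagation (BP) by three conditions, involving a semidefinite program and the spectral radius of a nonsymmetric matrix built from its solution. This paper studies when all three can be replaced by one inequality on the precision matrix $P\succ0$. Let $R$ be the matrix of partial correlations. The Jacobi condition $\|R\|<1$ is first shown to be necessary for every model. It is then shown to be sufficient whenever a local coupling norm $\tau(R)$ is below one, which holds if every row of $R$ has Euclidean length below $\sqrt{15}/8\approx0.484$. When $\tau(R)<1$, the same condition decides whether BP converges from zero messages for all linear coefficients, and the convergence rate has a bound independent of the dimension. The threshold is sharp in a local sense. If $\tau(R)>1$ and the variances converge, the equivalence fails for some model arbitrarily close, in row length and up to signs, to a graph cover of $R$. The constant $0.484$ cannot be raised to $0.495$. Finally, Gaussian BP is shown to converge whenever $P$ has condition number at most $2$, and $2$ is best possible.

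**Index Terms**

Gaussian belief propagation, convergence, Jacobi iteration, condition number, energy function, graph cover.

## I. INTRODUCTION

Computing the marginals of a large Gaussian density is a basic step in estimation, detection and distributed inference. Gaussian belief propagation (BP) approaches it through local exchanges of messages. When it converges, its means are exact [3], so it also serves as a solver for linear systems [6]. One therefore wants to tell from the precision matrix whether it converges.

Two kinds of answers are known. Diagonal dominance [3], walk-summability [4] and convex decomposition [5] are explicit, but they are only sufficient and ignore the signs of the couplings. The condition of Su and Wu [1, Theorem 3] is necessary and sufficient, but implicit. It requires the fixed point of the message precisions, followed by the spectral radius of a nonsymmetric matrix indexed by directed edges. Later work covers other factorizations and schedules [7]–[9], vector-valued nodes [10], rates for walk-summable models [11], and the structure of the variance fixed points [12]. To our knowledge, none of it expresses the exact condition through the spectrum of the precision matrix on general graphs with couplings of arbitrary signs.

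Let $R$ be the matrix of partial correlations. The Jacobi iteration converges if and only if $\|R\|<1$. For synchronous BP on the pairwise factor graph, we prove the following.

1. For every positive definite model, the conditions of [1] imply $\|R\|<1$ (Theorem 2).
2. If a local coupling norm satisfies $\tau(R)<1$, the three conditions of [1] are together equivalent to $\|R\|<1$. In this case they are necessary even when only the zero initialization is used, provided all linear coefficients are allowed. An error bound independent of the dimension also holds at every iteration (Theorem 3).
3. Apart from the boundary case $\tau(R)=1$, this hypothesis is the weakest possible among those that are insensitive to signs, graph covers and small perturbations of the rows (Theorem 4).
4. The equivalence holds when all rows of $R$ are shorter than $\sqrt{15}/8$, and can fail when they are all shorter than $0.495$. The largest condition number that guarantees convergence is exactly $2$ (Corollaries 1 and 2).

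Section II recalls the algorithm and the known theorem. Section III constructs an energy function for the messages, and Section IV derives the convergence conditions. Section V compares them with earlier work, Section VI gives examples, and Section VII concludes.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\rho(\cdot)$ for the spectral radius, and $|R|$ for the entrywise absolute value. The largest row length of $R$ is
$$\delta(R)=\max_i\Big(\sum_j r_{ij}^2\Big)^{1/2}.$$

## II. GAUSSIAN BELIEF PROPAGATION

Let $f(x)\propto\exp(-\frac12x^TPx+h^Tx)$ on $\mathbb R^N$, with $P\succ0$ and mean $m=P^{-1}h$. Let $D$ be the diagonal part of $P$, and put $R=I-D^{-1/2}PD^{-1/2}$. Then $\|R\|<1$ is equivalent to $2D-P\succ0$. Rescaling the variables only rescales the messages, so we take $P=I-R$ unless stated otherwise.

Let $\mathcal E$ be the set of ordered pairs $(i,j)$ with $r_{ij}\ne0$, and let $\mathcal N(i)$ be the set of neighbors of $i$. The message arriving at $j$ from $i$ has precision $w_{ij}(t)$ and linear coefficient $\beta_{ij}(t)$. The departing parameters are
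$$v_{ij}(t)=1+\sum_{k\in\mathcal N(i)\setminus j}w_{ki}(t),\qquad \gamma_{ij}(t)=h_i+\sum_{k\in\mathcal N(i)\setminus j}\beta_{ki}(t).\tag{1}$$
Provided all $v_{ij}(t)>0$, the synchronous update is
$$w_{ij}(t+1)=-\frac{r_{ij}^2}{v_{ij}(t)},\qquad \beta_{ij}(t+1)=\frac{r_{ij}\gamma_{ij}(t)}{v_{ij}(t)}.\tag{2}$$
The belief at $i$ has variance $1/\pi_i(t)$ and mean $\mu_i(t)$, where
$$\pi_i(t)=1+\sum_{k\in\mathcal N(i)}w_{ki}(t),\qquad \pi_i(t)\mu_i(t)=h_i+\sum_{k\in\mathcal N(i)}\beta_{ki}(t).\tag{3}$$

Write the precision update as $w\mapsto g(w)$. Let $\mathcal S_1$ be the set of $w$ at which $g$ is defined and $w\le g(w)$. If $\mathcal S_1\neq\emptyset$, the iteration from $w(0)=0$ has a limit $w^*$. Let $v^*$ and $\pi^*$ be the corresponding values in (1) and (3), and define
$$(G^*\beta)_{ij}=\frac{r_{ij}}{v^*_{ij}}\sum_{k\in\mathcal N(i)\setminus j}\beta_{ki}.$$

The initialization set $\mathcal A$ of [1] consists of all $w\ge w_0$, where $w_0$ is $0$, an interior point of $\mathcal S_1$, or $w^*$ when it exists. We say that *BP converges on $\mathcal A$* if the beliefs have one and the same limit for all $w(0)\in\mathcal A$ and all $\beta(0)$. The *zero initialization* is $w(0)=\beta(0)=0$.

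**Theorem 1** (Su and Wu [1], [2])**.** *If $\mathcal S_1\ne\emptyset$, then $w(t)\to w^*$ for every $w(0)\in\mathcal A$. BP converges on $\mathcal A$ if and only if*
$$\mathcal S_1\neq\emptyset,\qquad \rho(G^*)<1,\qquad \pi_i^*\ne0\ \text{ for all } i.\tag{4}$$
*In that case all $\pi_i^*$ are positive.*

## III. MESSAGES UNDER A LOCAL COUPLING BOUND

We first introduce the quantity that controls the messages.

**Definition 1.** Let $R$ be symmetric with zero diagonal. A *certificate of level $\tau>0$* is a family $a_{ij}\ge0$, $b_{ij}>0$, indexed by $(i,j)\in\mathcal E$, such that for all edges and nodes
$$a_{ij}a_{ji}\ge r_{ij}^2,\tag{5}$$
$$a_{ij}+b_{ij}+\sum_{k\in\mathcal N(i)\setminus j}\frac{r_{ik}^2}{a_{ki}+b_{ki}}\le\tau,\tag{6}$$
$$2\sum_{k\in\mathcal N(i)}\frac{r_{ik}^2}{b_{ki}}\le\tau.\tag{7}$$
The *local coupling norm* $\tau(R)$ is the infimum of the levels of certificates.

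These constraints are convex, and each involves one edge or one neighborhood. Often no optimization is needed, because of the following bounds.

**Proposition 1.** *The function $\tau$ is a norm on symmetric matrices with zero diagonal, $\tau(R)=\tau(|R|)$, and*
$$\sqrt2\,\delta(R)\le\tau(R)\le\min\Big\{\frac{8}{\sqrt{15}}\,\delta(R),\ \ 2\delta(R)+\max_{i,j}|r_{ij}|\Big\}.\tag{8}$$

*Proof:* Homogeneity and independence of signs are immediate. By (6), $b_{ki}\le\tau$, so (7) gives the lower bound.

For the triangle inequality, extend a certificate to nonadjacent pairs by $a_{ij}=0$ and $b_{ij}=\tau/2$. By (7), these pairs also satisfy (6). The sum of two extended certificates is then a certificate for the sum of the matrices, at the sum of the levels. Indeed, (5) says that a $2\times2$ matrix is positive semidefinite, while (6) and (7) are preserved because
$$\frac{(r+r')^2}{s+s'}\le \frac{r^2}{s}+\frac{r'^2}{s'}\qquad(s,s'>0).$$

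For the first upper bound, scale $R\neq0$ so that $\delta(R)^2=15/64$. Choose
$$a_{ij}=|r_{ij}|,\qquad b_{ij}=\tfrac58-|r_{ij}|+\tfrac85r_{ij}^2=\tfrac{15}{32}+\tfrac85\big(|r_{ij}|-\tfrac5{16}\big)^2.$$
Since $a_{ki}+b_{ki}\ge\frac58$, the left side of (6) is at most $\frac58+\frac85r_{ij}^2+\frac85(\frac{15}{64}-r_{ij}^2)=1$. The left side of (7) is at most $2\cdot\frac{15}{64}\cdot\frac{32}{15}=1$.

For the second upper bound, choose $a_{ij}=|r_{ij}|$ and $b_{ij}=\delta(R)$. ■

The precisions are handled by the monotonicity argument of [2], which does not use $P\succ0$.

**Lemma 1.** *Suppose that $c\le1$ and that positive numbers $\nu_{ij}$ satisfy*
$$\nu_{ij}+\sum_{k\in\mathcal N(i)\setminus j}\frac{r_{ik}^2}{\nu_{ki}}\le c\qquad\text{for all }(i,j)\in\mathcal E.\tag{9}$$
*Then $\mathcal S_1\ne\emptyset$. From $w(0)=0$, each $v_{ij}(t)$ is nonincreasing and at least $\nu_{ij}+1-c$.*

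*Proof:* The vector with entries $-r_{ij}^2/\nu_{ij}$ lies in $\mathcal S_1$. The other claims follow by induction from $v_{ij}(0)=1$ and $v_{ij}(t+1)=1-\sum_{k\in\mathcal N(i)\setminus j}r_{ik}^2/v_{ki}(t)$. ■

Next we write the recursion for the means as a Jacobi iteration with one correction per directed edge. Put $y(t)=\mu(t)-m$ and $\Delta(t)=y(t+1)-y(t-1)$. Define $z_{ji}(t)$ by
$$\beta_{ji}(t)-w_{ji}(t)\mu_i(t)=r_{ij}\big(\mu_j(t-1)+z_{ji}(t)\big),\tag{10}$$
and let $u_i(t)=\sum_{j\in\mathcal N(i)}r_{ij}z_{ji}(t)$. Under the zero initialization we set $\mu(-1)=0$, so that $z(0)=0$.

**Lemma 2.** *Whenever the means involved are defined,*
$$y(t)=Ry(t-1)+u(t),\tag{11}$$
$$v_{ji}(t)\,z_{ji}(t+1)=r_{ij}\big(\Delta_i(t)-z_{ij}(t)\big).\tag{12}$$

*Proof:* By (3), $\mu_i=h_i+\sum_j(\beta_{ji}-w_{ji}\mu_i)$. Inserting (10) and subtracting $m=h+Rm$ gives (11).

By (1), (3) and (10),
$$\gamma_{ji}(t)=\pi_j(t)\mu_j(t)-\beta_{ij}(t)=v_{ji}(t)\mu_j(t)-r_{ij}\big(\mu_i(t-1)+z_{ij}(t)\big).$$
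By (2), and (10) at time $t+1$,
$$\gamma_{ji}(t)+r_{ij}\mu_i(t+1)=v_{ji}(t)\big(\mu_j(t)+z_{ji}(t+1)\big).$$
Eliminating $\gamma_{ji}(t)$ gives (12). ■

These identities are exact even while the precisions are changing. Given $(a,b)$, define
$$\Phi(t)=\|y(t)\|^2+\|y(t-1)\|^2-2y(t)^TRy(t-1)+\sum_{(j,i)\in\mathcal E}a_{ji}z_{ji}(t)^2\tag{13}$$
and $Z(t)=\sum_{(j,i)\in\mathcal E}b_{ji}z_{ji}(t)^2$. The next lemma shows that the energy $\Phi$ cannot increase, whatever the value of $\|R\|$.

**Lemma 3.** *Let $(a,b)$ satisfy (5) and (7) with $\tau<1$. Suppose that the means at times $t-1,t,t+1$ are defined and that $v_{ji}(t)\ge a_{ji}+b_{ji}$ on all edges. Then*
$$\Phi(t+1)\le\Phi(t)-(1-\sqrt\tau)\big(\|\Delta(t)\|^2+2Z(t+1)\big).\tag{14}$$

*Proof:* Write $\Delta=\Delta(t)$. By (11), the first three terms of (13) change by
$$\Delta^T\big(2y(t+1)-\Delta-2Ry(t)\big)=-\|\Delta\|^2+2\Delta^Tu(t+1).$$

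Fix $(j,i)\in\mathcal E$, and write $r=r_{ij}$, $v=v_{ji}(t)$, $z'=z_{ji}(t+1)$ and $z=z_{ij}(t)$. Equation (12) reads $r\Delta_i=vz'+rz$. Hence
$$2r\Delta_iz'+a_{ji}z'^2-a_{ij}z^2=4r\Delta_iz'-2(v-a_{ji})z'^2-\big(a_{ji}z'^2+2rzz'+a_{ij}z^2\big).\tag{15}$$
The last bracket is nonnegative by (5), and $v-a_{ji}\ge b_{ji}$. Summing over $\mathcal E$ gives
$$\Phi(t+1)-\Phi(t)\le-\|\Delta\|^2+4\Delta^Tu(t+1)-2Z(t+1).$$

At every time, the Cauchy–Schwarz inequality and (7) give
$$\|u\|^2\le\tfrac{\tau}{2}Z.\tag{16}$$
Therefore $4\Delta^Tu(t+1)\le\sqrt\tau\,\big(\|\Delta\|^2+2Z(t+1)\big)$, and (14) follows. ■

## IV. CONVERGENCE OF BELIEFS

### A. A Necessary Condition for All Models

Assume that $\mathcal S_1\ne\emptyset$ and that all $\pi_i^*>0$. Put $d_{ij}(\lambda)=\lambda^2v^*_{ij}v^*_{ji}-r_{ij}^2$. Since $\pi_i^*=d_{ij}(1)/v_{ji}^*$, we have $d_{ij}(\lambda)>0$ for real $|\lambda|\ge1$. For such $\lambda$, define symmetric $N\times N$ matrices by
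$$x^TF(\lambda)x=\sum_{\{i,j\}}r_{ij}^2\,\frac{\lambda v^*_{ij}x_i^2-2r_{ij}x_ix_j+\lambda v^*_{ji}x_j^2}{d_{ij}(\lambda)},\tag{17}$$
$$H(\lambda)=I-\lambda^{-1}R-(\lambda-\lambda^{-1})F(\lambda),\tag{18}$$
where the sum runs over undirected edges.

The link between $H$ and $G^*$ is a form of the weighted Ihara–Bass correspondence of Watanabe and Fukumizu [14]; see also [15, Proposition 9]. We prove the part that we need.

**Lemma 4.** *Suppose that $H(\lambda_0)$ is not positive definite for some real $|\lambda_0|\ge1$. Then $G^*$ has a real eigenvalue $\lambda$ with $\lambda/\lambda_0\ge1$, and BP does not converge on $\mathcal A$.*

*Proof:* Given $x\in\mathbb R^N$ and $|\lambda|\ge1$, solve on each edge the two equations
$$\lambda v^*_{ij}\beta_{ij}+r_{ij}\beta_{ji}=r_{ij}\pi_i^*x_i,\qquad \lambda v^*_{ji}\beta_{ji}+r_{ij}\beta_{ij}=r_{ij}\pi_j^*x_j.\tag{19}$$
The solution is
$$\beta_{ji}=\frac{d_{ij}(1)}{d_{ij}(\lambda)}\Big(\lambda r_{ij}x_j-\frac{r_{ij}^2}{v^*_{ji}}x_i\Big).$$
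Using $\pi_i^*=1-\sum_jr_{ij}^2/v_{ji}^*$, we obtain
$$\pi_i^*x_i-\sum_j\beta_{ji}=x_i-\sum_j\frac{(\lambda^2-1)r_{ij}^2v_{ij}^*x_i+\lambda r_{ij}d_{ij}(1)x_j}{d_{ij}(\lambda)}=(H(\lambda)x)_i,$$
with sums over $j\in\mathcal N(i)$.

As $|\lambda|\to\infty$ we have $\beta\to0$, so $H(\lambda)\to\operatorname{diag}(\pi^*)\succ0$. By continuity, $H(\lambda)x=0$ for some $x\ne0$ and some $\lambda$ with $\lambda/\lambda_0\ge1$. For this pair, $\sum_j\beta_{ji}=\pi_i^*x_i$. Thus $\beta\neq0$, and (19) becomes $G^*\beta=\lambda\beta$.

With $w(0)=w^*$, adding $\beta$ to $\beta(0)$ changes $\mu(t)$ by $\lambda^tx$, which does not tend to zero. ■

**Theorem 2.** *For every $P\succ0$, if synchronous Gaussian BP converges on $\mathcal A$, then $\|R\|<1$.*

*Proof:* By Theorem 1, $\mathcal S_1\neq\emptyset$ and $\pi^*>0$. By Lemma 4, both $H(1)=I-R$ and $H(-1)=I+R$ are positive definite. ■

### B. The Necessary and Sufficient Condition

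We now state the main result.

**Theorem 3.** *Let $P\succ0$ and $\tau(R)<1$. Then the belief variances converge for all $w(0)\in\mathcal A$, and the following are equivalent:*

1. *BP converges on $\mathcal A$, that is, the three conditions (4) hold.*
2. *From the zero initialization, the belief means converge for every $h$.*
3. *$\|R\|<1$, that is, $2D-P\succ0$.*

*If they hold, the zero initialization gives, for all $t\ge0$,*
$$(\mu(t)-m)^T(I-R^2)(\mu(t)-m)\le\theta^{\lfloor t/2\rfloor}\,m^T(I-R^2)m,\tag{20}$$
*where*
$$\theta=\Big[1+\tfrac16(1-\tau(R))^2(1-\|R\|)\Big]^{-1}.$$
*If they fail, the means from the zero initialization fail to converge for every $h$ outside a proper linear subspace.*

*Proof:* Fix $\tau\in(\tau(R),1)$ and a certificate $(a,b^0)$ of level $\tau$. Put $b_{ij}=b^0_{ij}+(1-\tau)/2$. Then $(a,b)$ satisfies (5) and (7). Since $a_{ij}<1$,
$$a_{ij}\le\frac{2}{1-\tau}\,b_{ij}.\tag{21}$$

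Apply Lemma 1 with $\nu=a+b^0$ and $c=\tau$. It gives $\mathcal S_1\ne\emptyset$ and $v^*>a+b$. It also gives $v(t)\ge a+b$ for all $t\ge0$ under the zero initialization. By Theorem 1, this inequality holds for all large $t$ under any $w(0)\in\mathcal A$.

Whenever $v(t)\ge a+b$, (7) gives $\pi_i(t+1)\ge1-\tau/2>0$. Hence the variances converge, and Lemma 3 applies for all large $t$. Under the zero initialization it applies for all $t\ge0$. In that case $y(-1)=-m$ and $y(0)=-Rm$, so
$$\Phi(0)=m^T(I-R^2)m.\tag{22}$$

*Sufficient Condition:*

Let $s=\|R\|<1$, and put
$$\Gamma=\begin{bmatrix}I&-R\\-R&I\end{bmatrix},\qquad Y=\begin{bmatrix}y(t+1)\\y(t)\end{bmatrix},\qquad S=\|\Delta(t)\|^2+2Z(t+1)+2Z(t).$$
Then $\Gamma\succeq(1-s)I$. By (11), the two blocks of $\Gamma Y$ are $u(t+1)$ and $u(t)-R\Delta(t)$. Using (16),
$$Y^T\Gamma Y\le\frac{\|\Gamma Y\|^2}{1-s}\le\frac{\frac12Z(t+1)+Z(t)+2\|\Delta(t)\|^2}{1-s}\le\frac{2S}{1-s}.$$
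By (21), the remaining term of $\Phi(t+1)$ is at most $S/(1-\tau)$. Thus
$$\Phi(t+1)\le\frac{3S}{(1-\tau)(1-s)}.$$

Apply Lemma 3 at times $t-1$ and $t$. Since $1-\sqrt\tau\ge(1-\tau)/2$,
$$\Phi(t-1)-\Phi(t+1)\ge\frac{1-\tau}{2}\,S\ge\frac{(1-\tau)^2(1-s)}{6}\,\Phi(t+1).\tag{23}$$
Completing the square in $y(t-1)$ shows that $\Phi(t)\ge y(t)^T(I-R^2)y(t)\ge0$. Hence $y(t)\to0$ for every $w(0)\in\mathcal A$, every $\beta(0)$ and every $h$. This proves 1) and 2).

Under the zero initialization, (23) holds for all $t\ge1$, and $\Phi(1)\le\Phi(0)$. Combining these facts with (22) and letting $\tau\downarrow\tau(R)$ gives (20).

*Necessary Condition:*

Theorem 2 shows that 1) implies 3). Now suppose that $\|R\|\ge1$. Let $m$ be an eigenvector of $R$ whose eigenvalue has modulus at least one. Take $h=Pm\neq0$ and the zero initialization. By (22), $\Phi(0)\le0$.

If $y(t)$ had a limit $y_\infty$, then (13) would give $\liminf_t\Phi(t)\ge2y_\infty^TPy_\infty\ge0$. Since $\Phi$ is nonincreasing, it would vanish identically, and (14) would force $\Delta(t)=0$ for all $t\ge0$. The means would then alternate between $\mu(-1)=0$ and $\mu(0)=h$, a contradiction.

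Thus 2) fails. Since $\mu(t)$ is linear in $h$, the vectors $h$ for which it converges form a proper subspace. ■

### C. Sharpness of the Coupling Bound

An *$n$-lift* of $R$ is a matrix $L$ with blocks $r_{ij}\Pi_{ij}$, where the $\Pi_{ij}=\Pi_{ji}^T$ are $n\times n$ permutation matrices. It describes a graph cover, and has the same computation trees as $R$.

Call a symmetric matrix $\hat R$ with zero diagonal an *$\varepsilon$-copy* of $R$ if $\delta(|\hat R|-|L|)\le\varepsilon$ for some lift $L$ of $R$.

**Theorem 4.** *Let $R$ be symmetric with zero diagonal. The matrix $I-R$ need not be positive definite.*

1. *Let $\tau(R)<1$ and $\varepsilon<\frac{\sqrt{15}}8(1-\tau(R))$. For every $\varepsilon$-copy $\hat R$ with $I-\hat R\succ0$, BP converges on $\mathcal A$ if and only if $\|\hat R\|<1$.*
2. *Let $\tau(R)>1$, and suppose that some positive $\nu$ satisfies, for all edges and nodes,*
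$$\nu_{ij}+\sum_{k\in\mathcal N(i)\setminus j}\frac{r_{ik}^2}{\nu_{ki}}\le1,\qquad\sum_{k\in\mathcal N(i)}\frac{r_{ik}^2}{\nu_{ki}}\le1.\tag{24}$$
*Then for every $\varepsilon>0$ there is an $\varepsilon$-copy $\hat R$ with $\|\hat R\|<1$ whose belief variances converge, but for which BP does not converge on $\mathcal A$.*

*Proof:* See Appendix A. ■

Condition (24) holds with $\nu=v^*$ whenever the belief variances of $R$ converge to positive limits. Hence it excludes only models on which BP already fails. It also holds with $\nu_{ij}=1/2$ whenever $\delta(R)\le1/2$.

### D. Row Lengths and Condition Numbers

**Corollary 1.** *If $P\succ0$ and $\delta(R)<\sqrt{15}/8$, all conclusions of Theorem 3 hold. On the other hand, there is a model with $\delta(R)<0.495$ and $\|R\|<1$ for which BP does not converge on $\mathcal A$.*

*Proof:* The first claim follows from (8).

For the second, take a complete graph on $n$ nodes with weights $\sqrt{0.245/n}$. Add two nodes, called $1$ and $2$. Join them to each other with weight $0.4$, and to each of the $n$ nodes with weight $\sqrt{0.085/n}$. Then $\delta(R)^2=0.245<0.495^2$, so (24) holds. By Theorem 4 with a small $\varepsilon$, it suffices to show that $\tau(R)>1$ for large $n$.

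Suppose that a certificate of level $1.0001$ exists. Let $\bar\nu$ be the largest value of $a_{ij}+b_{ij}$ with $i$ among the original $n$ nodes. By (6),
$$\bar\nu+\frac{0.245(n-2)}{n\bar\nu}\le1.0001.$$
For large $n$ this gives $\bar\nu\le0.572$, and hence $0.085/\bar\nu>0.1486$. By (5) and symmetry we may assume $a_{21}\ge0.4$. Then (6) gives $b_{21}\le0.4515$. The left side of (7) at node $1$ is therefore at least
$$2\,(0.16/0.4515+0.1486)>1.005,$$
a contradiction. ■

**Corollary 2.** *Let $P\succ0$ have arbitrary diagonal and condition number $\kappa=\lambda_{\max}(P)/\lambda_{\min}(P)$. If $\kappa\le2$, BP converges on $\mathcal A$. For every $\kappa>2$ there is a model with condition number $\kappa$ for which it does not.*

*Proof:* Scale $P$ so that $I\preceq P\preceq\kappa I$. The diagonal entries of $(P-I)(\kappa I-P)\succeq0$ give
$$\sum_{j\ne i}p_{ij}^2\le(p_{ii}-1)(\kappa-p_{ii}).\tag{25}$$
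Since $p_{jj}\ge1$,
$$\sum_jr_{ij}^2\le1+\kappa-p_{ii}-\frac{\kappa}{p_{ii}}\le(\sqrt\kappa-1)^2.$$
For $\kappa\le2$ we obtain $\delta(R)\le\sqrt2-1<\sqrt{15}/8$.

Moreover, $2D-P=2(D-I)+(2I-P)$ is a sum of positive semidefinite matrices. A null vector $x$ satisfies $Px=2x$ and is supported where $p_{ii}=1$. By (25), those rows have no off-diagonal entries, so $Px=x$ and $x=0$. Hence $2D-P\succ0$, and Corollary 1 applies.

For $\kappa>2$, take $P=I+\frac{\kappa-1}{N}\mathbf 1\mathbf 1^T$. The eigenvalue of $2D-P$ on $\mathbf 1$ is $2-\kappa+2(\kappa-1)/N$, which is negative for large $N$. Theorem 2 rules out convergence. ■

### E. Vector-Valued Nodes

The energy argument also applies when the variables are grouped into blocks of arbitrary sizes, as in [10]. Normalize the diagonal blocks of $P\succ0$ to identities, and write $P=I-R$ with blocks $R_{ij}=R_{ji}^T$.

**Proposition 2.** *Let $\delta^2=\max_i\|\sum_jR_{ij}R_{ji}\|$, and suppose that $\tau=8\delta/\sqrt{15}<1$. From the zero initialization, the belief covariances of synchronous block BP converge. The means converge for every $h$ if and only if $\|R\|<1$. In that case (20) holds with $\tau$ in place of $\tau(R)$.*

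*Proof:* See Appendix B. ■

## V. RELATIONSHIPS WITH EARLIER RESULTS

When $\tau(R)<1$, Theorem 3 strengthens Theorem 1 in three ways. It replaces the fixed point and the nonsymmetric eigenvalue problem by a definiteness test on $2D-P$. It proves necessity for the zero initialization alone, whereas [1] varies all the initial messages. It also bounds the error at every iteration, including those before the variances have settled. When $\tau(R)\ge1$, we prove only the necessity of $\|R\|<1$, and (4) remains the exact test.

Walk-summability, or equivalently convex decomposition, requires $\rho(|R|)<1$ [4], [5]. Models covered here can violate it by an unbounded factor. For an $n\times n$ Hadamard matrix $M$, let
$$R=\frac1{3\sqrt n}\begin{bmatrix}0&M\\M^T&0\end{bmatrix}.$$
Then $P$ has condition number $2$, while $\rho(|R|)=\sqrt n/3$. Neither class contains the other, since a single edge of weight $0.8$ is walk-summable and has $\tau(R)>1$ by (8).

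Several ingredients come from earlier work. Shental et al. [6] related Gaussian BP to the Jacobi iteration. Ruozzi and Tatikonda [13] studied its failures through graph covers, and viewed Jacobi as Gauss–Seidel on the double cover, whose precision matrix is our $\Gamma$. Using a decreasing, possibly indefinite, quadratic form for both directions of a convergence criterion follows the Ostrowski–Reich theorem [18]. What we add is the representation (11)–(12), the edge terms that make the form decrease along BP, and the threshold $\tau(R)=1$.

For approximate message passing, a different algorithm, spectral convergence conditions appear in [16]. The destabilizing effect of a small nonzero matrix mean, studied in [17], is related to the weak dense couplings used in Appendix A. The recent analysis of Watanabe [12] concerns the covariance equations, whereas our criterion concerns the means.

## VI. NUMERICAL EXAMPLES

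First, consider the example of [1, Section VI]. There $N=20$ and $P=I+\zeta B$. The matrix $B$ has zero diagonal, and for $i\neq j$ its $(i,j)$ entry is element number $((i+j)\bmod10)+1$ of
$$(0.13,\ 0.10,\ 0.71,\ -0.05,\ 0,\ 0.12,\ 0.07,\ 0.11,\ -0.02,\ -0.03).$$
By evaluating $\rho(G^*)$, Su and Wu located the synchronous threshold at $\zeta=0.4621$.

At $\zeta=0.47$, each row of $R$ has at most two entries of modulus $0.3337$. The other entries have modulus at most $0.0611$, and their squares sum to at most $0.02744$. Take $a_{ij}=|r_{ij}|$, with $a_{ij}+b_{ij}=0.825$ on the large entries and $0.69$ on the others. The left sides of (6) are at most
$$0.825+\frac{0.11136}{0.825}+\frac{0.02744}{0.69}<0.9998,\qquad 0.69+\frac{0.22272}{0.825}+\frac{0.02744}{0.69}<0.9998,$$
respectively. The left side of (7) is at most
$$2\Big(\frac{0.22272}{0.4913}+\frac{0.02744}{0.6289}\Big)<0.995.$$

Thus $\tau(R)<1$ for $0<\zeta\le0.47$. In this range, Theorem 3 shows that BP converges exactly when $\zeta\lambda_{\max}(B)<1$. Numerically $\lambda_{\max}(B)\approx2.164$, whose reciprocal is about $0.4621$. The threshold observed in [1] is therefore the Jacobi threshold.

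Second, let the entries of $R$ above the diagonal be independent and equal to $\pm s/\sqrt N$ with equal probability. Then $\tau(R)\le2s+s/\sqrt N$ by (8), and the extreme eigenvalues of $R$ tend to $\pm2s$ in probability [19]. For each fixed $0<s<1/2$, BP therefore converges with probability tending to one, although $\rho(|R|)\sim s\sqrt N$. For $s>1/2$, the matrix $P$ fails to be positive definite with probability tending to one.

## VII. CONCLUSIONS

Convergence of synchronous Gaussian BP on $\mathcal A$ always implies convergence of the Jacobi iteration. When $\tau(R)<1$, the two are equivalent and BP obeys an error bound independent of the dimension. When $\tau(R)>1$ and the variances converge, the equivalence fails on arbitrarily close copies of the model. The sharp condition-number guarantee is $2$.

Two questions remain open. One is the boundary case $\tau(R)=1$. The other is the best row-length constant, which lies between $\sqrt{15}/8$ and $0.495$.

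## APPENDIX A
## PROOF OF THEOREM 4

A certificate for $R$ induces one of the same level for every lift $L$. By Proposition 1, every $\varepsilon$-copy satisfies
$$\tau(\hat R)\le\tau(|L|)+\tau(|\hat R|-|L|)\le\tau(R)+8\varepsilon/\sqrt{15}.$$
Part 1) now follows from Theorem 3.

For part 2), choose $c\in(0,1)$ with $c\,\tau(R)>1$ and $(1-c)\delta(R)\le\varepsilon/2$. Replace $R$ by $-c|R|$ and $\nu$ by $c\nu$. It suffices to construct an $\varepsilon/2$-copy of the new matrix.

We now have $r_{ij}\le0$ and $\tau(R)>1$, and both inequalities in (24) hold with right side $c$. By Lemma 1, $v^*$ exists and $v^*\ge\nu$. Hence $\pi_i^*\ge1-c$, and (17) is defined.

*1) A direction of instability.* We claim that $2F(1)$ has an eigenvalue larger than one. Suppose otherwise. The matrix $F(1)$ is symmetric and entrywise nonnegative, so $\rho(2F(1))\le1$. For any $\tau>1$, the Neumann series shows that $\xi=(\tau I-2F(1))^{-1}\mathbf 1$ is positive. It satisfies $2F(1)\xi\le\tau\xi$. Put
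$$f_{ji}=\frac{v^*_{ij}\xi_i+|r_{ij}|\xi_j}{d_{ij}(1)},\qquad a_{ji}=|r_{ij}|\frac{f_{ij}}{f_{ji}},\qquad b_{ji}=\frac{\xi_i}{f_{ji}}.$$

Then (5) holds with equality. Since $v_{ji}^*f_{ji}-|r_{ij}|f_{ij}=\xi_i$, we have $a+b=v^*$, so the left side of (6) equals $1$. The left side of (7) equals $2(F(1)\xi)_i/\xi_i\le\tau$. Thus $\tau(R)\le\tau$ for every $\tau>1$, a contradiction.

By the claim and continuity, there are a unit vector $x$, a number $\lambda_0>1$ and a number $\eta\in(0,1)$ such that
$$\eta<(\lambda_0-1)\big[(\lambda_0+1)\,x^TF(\lambda_0)x-1\big].\tag{26}$$

*2) A suitable lift.* Root the universal covering tree of any component of $R$. Suppose a parent lying over $i$ carries the value $\phi$, and its child lying over $j$ carries $\psi$. Then
$$2|r_{ij}\phi\psi|\le\frac{r_{ij}^2}{\nu_{ji}}\phi^2+\nu_{ji}\psi^2.$$
Sum this over the tree and use (24) with right side $c$. The weighted adjacency operator of the tree therefore has norm at most $c$.

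Let $U=\mathbb R^N\otimes\mathbf 1_n$. We use the following case of the theorem of Bordenave and Collins [15, Theorem 2 and Section 1.5]. For a uniformly random $n$-lift of a fixed finite weighted graph, the spectrum on $U^\perp$ converges in probability, in Hausdorff distance, to the spectrum of the universal cover. Consequently, for all large $n$ there is a lift $L$ whose restriction to $U^\perp$ has norm at most $(1+c)/2$.

*3) The perturbed model.* Let $J$ be the $n\times n$ all-ones matrix. Define $\hat R$ by the blocks
$$\hat R_{ii}=(1-\eta)\frac{J-I}{n-1},\qquad \hat R_{ij}=r_{ij}\Big(\Pi_{ij}-\frac{J-\Pi_{ij}}{n-1}\Big)\quad(i\ne j).$$
It acts as $(1-\eta)I$ on $U$ and as $\frac n{n-1}L-\frac{1-\eta}{n-1}I$ on $U^\perp$. Thus $\|\hat R\|<1$ for large $n$.

Call the edges of $L$ *strong* and the other edges of $\hat R$ *weak*. Strong edges keep their weights. Each node has $O(n)$ weak edges, each of weight $O(1/n)$. Hence $\hat R$ is an $\varepsilon/2$-copy for large $n$.

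*4) Its variances.* Fix $\alpha\in(0,1)$ and let $\nu^\alpha=\alpha\nu+(1-\alpha)v^*$. By convexity, the first expression in (24), evaluated at $\nu^\alpha$, is at most $1-\alpha(1-c)$. The second is at most $c$, because $\nu^\alpha\ge\nu$.

Assign $\nu^\alpha$ to the strong edges and $(1-c)/2$ to the weak edges. The weak edges contribute $O(1/n)$ to each sum in (9). For large $n$, this assignment therefore satisfies (9) for $\hat R$ with right side $1$. By Lemma 1, $\hat v^*$ exists and dominates the assignment. In particular $\hat\pi^*\ge1-c-O(1/n)>0$, so the belief variances converge.

Induction from the zero initialization also gives $\hat v^*\le v^*$ on the strong edges, since weak edges only subtract from the departing precisions. As $\alpha$ is arbitrary, $\hat v^*\to v^*$ uniformly on the strong edges as $n\to\infty$.

*5) Its means.* Let $\hat x=x\otimes\mathbf 1_n/\sqrt n$. In the sum (17) for $\hat x^T\hat F(\lambda_0)\hat x$, the strong edges contribute $x^TF(\lambda_0)x+o(1)$. On weak edges $\hat v^*\in[(1-c)/2,1]$, so each of these $O(n^2)$ edges contributes $O(n^{-3})$. Therefore
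$$\lambda_0\,\hat x^T\hat H(\lambda_0)\hat x\ \longrightarrow\ \lambda_0-(1-\eta)-(\lambda_0^2-1)\,x^TF(\lambda_0)x.$$
The limit is negative by (26). For large $n$, Lemma 4 shows that BP for $I-\hat R$ does not converge on $\mathcal A$. ■

## APPENDIX B
## PROOF OF PROPOSITION 2

We may assume $\delta>0$. The block updates are
$$V_{ij}=I+\sum_{k\in\mathcal N(i)\setminus j}W_{ki},\qquad W_{ij}(t+1)=-R_{ji}V_{ij}(t)^{-1}R_{ij},\qquad\beta_{ij}(t+1)=R_{ji}V_{ij}(t)^{-1}\gamma_{ij}(t).$$
Put $A_{ij}=(R_{ij}R_{ji})^{1/2}$. Starting from $V_{ij}(0)=I$, induction gives
$$V_{ij}(t)\succeq I-\frac8{5\tau}\big(\delta^2I-A_{ij}^2\big)=\Big(1-\frac{3\tau}8\Big)I+\frac8{5\tau}A_{ij}^2\succeq\frac{5\tau}8I.$$
The $V_{ij}(t)$ are nonincreasing in the semidefinite order, so they converge. The belief precisions are at least $(1-3\tau/8)I$, so the covariances converge too.

Completing the square as in Proposition 1 gives $V_{ij}(t)\succeq A_{ij}+bI$, where $b=\frac{15}{32}\tau+\frac12(1-\tau)$. Set $\mu(-1)=0$, $z(0)=0$ and
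$$z_{ji}(t+1)=V_{ji}(t)^{-1}\big(\gamma_{ji}(t)+R_{ji}\mu_i(t+1)\big)-\mu_j(t).$$
Then (10) holds with $W_{ji}$ and $R_{ij}$. The proof of Lemma 2 gives (11) with $u_i=\sum_jR_{ij}z_{ji}$. With $z'=z_{ji}(t+1)$ and $z=z_{ij}(t)$, it also gives $V_{ji}(t)z'=R_{ji}(\Delta_i-z)$.

Use the edge terms $z_{ji}^TA_{ji}z_{ji}$ in (13), and put $Z=b\sum\|z_{ji}\|^2$. Identity (15) becomes
$$\begin{aligned}2\Delta_i^TR_{ij}z'+z'^TA_{ji}z'-z^TA_{ij}z={}&4\Delta_i^TR_{ij}z'-2z'^T(V_{ji}(t)-A_{ji})z'\\&-\big(z'^TA_{ji}z'+2z^TR_{ij}z'+z^TA_{ij}z\big).\end{aligned}$$
The last bracket is nonnegative, as the singular value decomposition of $R_{ij}$ shows.

Inequality (16) holds because $\|u_i\|^2\le\delta^2\sum_j\|z_{ji}\|^2$ and $\delta^2\le\tau b/2$. The analogue of (21) holds because $A_{ij}\preceq I$. Hence (14), (22) and, when $\|R\|<1$, (23) remain valid. The proofs of (20) and of the equivalence of 2) and 3) in Theorem 3 then apply without change. ■

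## REFERENCES

[1] Q. Su and Y.-C. Wu, "On convergence conditions of Gaussian belief propagation," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[2] Q. Su and Y.-C. Wu, "Convergence analysis of the variance in Gaussian belief propagation," *IEEE Trans. Signal Process.*, vol. 62, no. 19, pp. 5119–5131, 2014.

[3] Y. Weiss and W. T. Freeman, "Correctness of belief propagation in Gaussian graphical models of arbitrary topology," *Neural Comput.*, vol. 13, pp. 2173–2200, 2001.

[4] D. M. Malioutov, J. K. Johnson, and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *J. Mach. Learn. Res.*, vol. 7, pp. 2031–2064, 2006.

[5] C. C. Moallemi and B. Van Roy, "Convergence of min-sum message passing for quadratic optimization," *IEEE Trans. Inf. Theory*, vol. 55, pp. 2413–2423, 2009.

[6] O. Shental, P. H. Siegel, J. K. Wolf, D. Bickson, and D. Dolev, "Gaussian belief propagation solver for systems of linear equations," in *Proc. IEEE ISIT*, pp. 1863–1867, 2008.

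[7] J. Du, S. Ma, Y.-C. Wu, S. Kar, and J. M. F. Moura, "Convergence analysis of belief propagation for pairwise linear Gaussian models," arXiv:1706.04074, 2017.

[8] B. Li and Y.-C. Wu, "Convergence of Gaussian belief propagation under general pairwise factorization: Connecting Gaussian MRF with pairwise linear Gaussian model," *J. Mach. Learn. Res.*, vol. 20, 2019.

[9] B. Li and Y.-C. Wu, "Convergence analysis of Gaussian belief propagation under high-order factorization and asynchronous scheduling," *IEEE Trans. Signal Process.*, vol. 67, no. 11, 2019.

[10] F. Kamper, S. J. Steel, and J. A. du Preez, "On the convergence of Gaussian belief propagation with nodes of arbitrary size," *J. Mach. Learn. Res.*, vol. 21, 2020.

[11] Z. Zhang and M. Fu, "On convergence rate of the Gaussian belief propagation algorithm for Markov networks," arXiv:1903.02658, 2019.

[12] Y. Watanabe, "Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points," arXiv:2611.29381, 2026.

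[13] N. Ruozzi and S. Tatikonda, "Message-passing algorithms for quadratic minimization," *J. Mach. Learn. Res.*, vol. 14, pp. 2287–2314, 2013.

[14] Y. Watanabe and K. Fukumizu, "Graph zeta function in the Bethe free energy and loopy belief propagation," in *Adv. Neural Inf. Process. Syst.*, vol. 22, 2009.

[15] C. Bordenave and B. Collins, "Eigenvalues of random lifts and polynomials of random permutation matrices," *Ann. of Math.*, vol. 190, pp. 811–875, 2019. Numbering follows arXiv:1801.00876.

[16] S. Rangan, P. Schniter, A. K. Fletcher, and S. Sarkar, "On the convergence of approximate message passing with arbitrary matrices," arXiv:1402.3210.

[17] F. Caltagirone, F. Krzakala, and L. Zdeborová, "On convergence of approximate message passing," arXiv:1401.6384, 2014.

[18] R. S. Varga, *Matrix Iterative Analysis*, 2nd ed. Berlin: Springer, 2000.

[19] Z. Füredi and J. Komlós, "The eigenvalues of random symmetric matrices," *Combinatorica*, vol. 1, pp. 233–241, 1981.
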